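# The Price of Hessian Variation in Gaussian Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Jang and Chen showed that Gaussian variational inference (GVI) with pointwise access cannot be accelerated under curvature bounds alone, and that a small Hessian-Lipschitz constant $\lambda$ restores acceleration. We determine how the query complexity depends on $\lambda$. Consider $1$-strongly log-concave targets with known mode, condition number $\kappa\ge\max\{3,\lambda\}$, and dimension $d$ at least polylogarithmic. Up to logarithms, the number of gradient and Hessian–vector queries needed for a small excess KL divergence $\varepsilon$ is $\lambda^2d^3/\varepsilon$ for $\lambda\le d^{-1/2}$, then $d^2/\varepsilon$ for $d^{-1/2}\le\lambda\le d$, and finally $\lambda d/\varepsilon$. The cubic dimension dependence of the existing methods is therefore optimal in the first regime and improvable in the other two. In polylogarithmic dimension, the accelerated rate $\sqrt\kappa$ is attainable exactly when $\lambda$ is at most $\sqrt\kappa$, up to logarithms. This threshold was previously known only to lie between $\kappa^{1/4}$ and about $\kappa^3$.

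## 1 Introduction

GVI replaces a target $\pi\propto e^{-V}$ by the Gaussian closest to it in reverse KL divergence. If $I\preceq\nabla^2V\preceq\kappa I$, this is a strongly convex problem, and momentum solves it with about $\sqrt\kappa$ exact Gaussian expectations. Park, Jang and Chen [1] proved that this rate does not survive pointwise access: $\kappa^{1-o(1)}$ queries can be necessary.

They also identified a remedy. If $\nabla^2V$ is $\lambda$-Lipschitz, their variance-reduced momentum methods reach excess KL divergence $\varepsilon$ with
$$
\widetilde O\Big(d\sqrt\kappa+\frac{\lambda^2d^3}{\varepsilon}\Big)\ \text{gradients},\qquad\text{or}\qquad \widetilde O\Big(\sqrt\kappa+\frac{\lambda^2d^2}{\varepsilon}\Big)\ \text{gradients and Hessians}.\tag{1}
$$

Two questions remain. The powers of $d$ in (1) come from uniform moment estimates, which the authors did not try to optimize. Are they necessary? Also, (1) is an accelerated bound only up to $\lambda\approx\kappa^{1/4}$, while the hard targets of [1] have $\lambda$ of order at least $\kappa^3$. Where does acceleration stop?

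We answer both questions.

- **The cubic bound is optimal for small variation.** For $\lambda\le d^{-1/2}$, both sampling terms in (1) are necessary for every algorithm, already at $\kappa=3$ (Theorem 2.1).
- **Large variation has a linear cost.** For $2\le\lambda\le\kappa$, every algorithm needs $\widetilde\Omega(\lambda d/\varepsilon)$ queries, even with derivatives of all orders (Theorem 3.1).
- **A matching method.** Given the mode, $\widetilde O((d^2+\lambda d)/\varepsilon)$ gradients and Hessian–vector products suffice, whatever the condition number (Theorem 4.1).

### 1.1 Related work

Convexity of GVI in covariance-factor coordinates [2, 3] underlies the analysis of stochastic gradient methods [4]. With sampled Hessians, Diao et al. [5] and Kim et al. [6] obtain a leading term of order $d\kappa/\varepsilon$ for squared Wasserstein error. Lai and Chen [7] analyze natural-gradient methods in terms of the condition number $\kappa_{\rm aff}$ in the best linear coordinates, with a basic sampling term $d\kappa_{\rm aff}^4/\varepsilon$. They also show that the local rate can deteriorate with $d$. The closest lower bound is that of [1], which holds at fixed accuracy and does not track $\lambda$.

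Our first construction uses a spherical spin-glass field with a radial cutoff. Zhou and Suzuki [8] use such fields for sampling lower bounds. Here the field masks a planted quadratic form, and we control adaptive queries by the deformed Wigner argument of Simchowitz, El Alaoui and Recht [9]. Our second construction builds on the hidden cap of [1].

The algorithm combines the natural-gradient precision update [10], the streaming form of SVRG [11], randomly pivoted Cholesky factorization [12] with Gaussian pivots, and randomized truncation [13].

### 1.2 Problem setup

Let $\mathcal V_d(\kappa,\lambda)$ consist of the $V\in C^\infty(\mathbb R^d)$ with
$$
\nabla V(0)=0,\qquad I\preceq\nabla^2V\preceq\kappa I,\qquad \|\nabla^2V(x)-\nabla^2V(y)\|_{\rm op}\le\lambda\|x-y\|.
$$
Thus $\lambda$ is the parameter $\lambda_H$ of [1]. Unmarked norms are Euclidean or Frobenius, and $\xi$ is a standard Gaussian vector.

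We parametrize $q=\mathcal N(m,LL^\top)$ by $\theta=(m,L)$. The factor $L$ is the symmetric root in Sections 2 and 3 and the Cholesky factor in Section 4. In both cases,
$$
F(\theta)=\mathbb E V(m+L\xi)-\log\det L
$$
is $1$-strongly convex [2, 3] and equals $\mathrm{KL}(q\|\pi)$ up to a constant. Write $\theta_\star$ or $q_\star=\mathcal N(m_\star,\Sigma_\star)$ for its minimizer, and $\Delta=F-F(\theta_\star)$ for the gap. Then
$$
\|\theta-\theta_\star\|^2\le2\Delta(\theta),\qquad\|\theta-\theta_\star\|\le\|\nabla F(\theta)\|.\tag{2}
$$
The minimizer is characterized by
$$
\mathbb E_{q_\star}\nabla V=0,\qquad\mathbb E_{q_\star}\nabla^2V=\Sigma_\star^{-1}.\tag{3}
$$
In particular, $\kappa^{-1}I\preceq\Sigma_\star\preceq I$ and $\mathbb E_{q_\star}\|X\|^2\le\mathbb E_{q_\star}\langle\nabla V(X),X\rangle=d$.

**Queries and accuracy.** A *vector query* at $(x,h)$ returns $V(x)$, $\nabla V(x)$ and $\nabla^2V(x)h$. A *Hessian query* returns the whole Hessian as well. Let $N_{\rm vec}$ and $N_{\rm Hess}$ be the smallest budgets with which a randomized adaptive algorithm attains $\Delta\le\varepsilon$ with probability at least $2/3$ on every target in the class. Then $N_{\rm Hess}\le N_{\rm vec}\le dN_{\rm Hess}$. By Markov's inequality, our lower bounds also apply to expected gap $\varepsilon/3$.

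Unlike [1], we take the mode as given. This only strengthens the lower bounds. If the mode is known to lie in a ball of radius $D$, the center-of-gravity method finds $x_0$ with $\|\nabla V(x_0)\|\le\sqrt\varepsilon$ in $O(d\log(2+\kappa D/\varepsilon))$ vector queries. By (2), an $\varepsilon$-solution for $V-\langle\nabla V(x_0),\cdot\rangle$ is then a $3\varepsilon$-solution for $V$.

Throughout, $0<\varepsilon\le1$ and $\ell=\log(8d(1+\lambda)/\varepsilon)$. The letters $c,C$ denote positive absolute constants. We write $a\lesssim b$ for $a\le\ell^Cb$, and $\widetilde\Theta$ hides the same factors.

**Theorem 1.1.** *Suppose $\kappa\ge\max\{3,\lambda\}$, $d\ge\ell^C$ and $\varepsilon\le\ell^{-C}\lambda^2d^2$. On $\mathcal V_d(\kappa,\lambda)$,*
$$
N_{\rm vec}=\begin{cases}\widetilde\Theta(\lambda^2d^3/\varepsilon),&\lambda\le d^{-1/2},\\ \widetilde\Theta(d^2/\varepsilon),&d^{-1/2}\le\lambda\le d,\\ \widetilde\Theta(\lambda d/\varepsilon),&\lambda\ge d.\end{cases}
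$$
*Moreover, $N_{\rm Hess}=\widetilde\Theta(\lambda^2d^2/\varepsilon)$ in the first regime and $N_{\rm Hess}=\widetilde\Theta(\lambda d/\varepsilon)$ in the third.*

This follows from Theorems 2.1, 3.1 and 4.1. The middle lower bound is Theorem 2.1 at $\lambda=d^{-1/2}$.

## 2 A lower bound for small Hessian variation

**Theorem 2.1.** *Let $p=\lceil10+2\log_d(1/\varepsilon)\rceil$. Suppose $\lambda\le d^{-1/2}$, $d\ge Cp^2$ and $\varepsilon\le c\lambda^2d^2/p^6$. On $\mathcal V_d(3,\lambda)$,*
$$
N_{\rm vec}\ge\frac{c\,\lambda^2d^3}{p^8\varepsilon},\qquad\text{and hence}\qquad N_{\rm Hess}\ge\frac{c\,\lambda^2d^2}{p^8\varepsilon}.
$$

For inverse-polynomial accuracy, $p$ is bounded and the lower bounds lose no logarithm.

The idea is to plant a matrix $A$ that determines the optimal covariance. We cover it with a random field whose Gaussian averages are negligible. The field has almost no effect on the optimum, but it makes every exact query a noisy measurement of $A$.

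**The target family.** Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/4,2]$ and equal to one on $[1/2,1]$. For a symmetric $d^p\times d^p$ matrix $M$, set
$$
z(x)=(x/\|x\|)^{\otimes p},\qquad V_M(x)=\|x\|^2+\chi(\|x\|/\sqrt d)\,\|x\|^2\,z(x)^\top Mz(x).
$$
We take
$$
M=I^{\otimes(p-1)}\otimes A+\sigma G,\qquad\sigma=c_1\lambda/p^4,\qquad\|A\|_{\rm op}\le\eta:=C_1\sqrt{\varepsilon/d}.
$$
Here $A$ is a symmetric $d\times d$ matrix, and $G$ is a GOE matrix with off-diagonal variance $1$ and diagonal variance $2$. We choose $c_1$ small and $C_1$ large. We then choose the constant in the hypothesis on $\varepsilon$ so that $\eta\le c_1\lambda\sqrt d/p^3$.

Let $\theta_A$ be the parameter of $q_A=\mathcal N(0,\frac12(I+A)^{-1})$. The following lemma is proved in Appendix A.

**Lemma 2.2.** *For each such $A$, with probability at least $0.98$ over $G$, we have $V_M\in\mathcal V_d(3,\lambda)$ and $\|\theta_\star-\theta_A\|\le\sqrt\varepsilon$.*

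**What a query reveals.** A vector query at $(x,h)$ is determined by the two products $Mz(x)$ and $M\,Dz(x)[h]$. It therefore suffices to study $2N$ adaptive products $Mw_i$.

Following [9], fix the algorithm's randomness and orthonormalize the $w_i$. Let $\Pi_i$ project onto the orthogonal complement of $w_1,\dots,w_{i-1}$. Since $M$ is symmetric, only $\Pi_iMw_i$ is new at step $i$. Rotation invariance and independence of entries show inductively that, given the past, $\Pi_iG\Pi_i$ is a GOE matrix on the range of $\Pi_i$. The new response thus has conditional law
$$
\mathcal N\big(\Pi_i(I^{\otimes(p-1)}\otimes A)w_i,\ \sigma^2(\Pi_i+w_iw_i^\top)\big).
$$
Its KL divergence from the law under $A=0$ is at most $\eta^2/(2\sigma^2)$. By the chain rule, the transcript laws satisfy
$$
\mathrm{KL}(P_A\|P_0)\le N\eta^2/\sigma^2.\tag{4}
$$

**Proof of Theorem 2.1.** There is a set of $e^{cd^2}$ symmetric matrices with $\|A\|_{\rm op}\le\eta$ and pairwise distances at least $c\eta\sqrt d$. Indeed, at least half of all symmetric sign matrices have operator norm at most $C\sqrt d$, and a Hamming ball of relative radius $1/4$ contains at most an $e^{-cd^2}$ fraction of them. Choose greedily and rescale.

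Draw $A$ uniformly from this set. The factor $L$ of $q_A$ satisfies $A=\frac12L^{-2}-I$ and has spectrum in $[1/2,1]$. Hence distinct members satisfy
$$
\|\theta_A-\theta_{A'}\|\ge c\|A-A'\|>6\sqrt\varepsilon
$$
when $C_1$ is large. By (2) and Lemma 2.2, the output is within $3\sqrt\varepsilon$ of $\theta_A$ with probability above $1/2$, and it then identifies $A$. Fano's inequality and (4) give $N\eta^2/\sigma^2\ge cd^2$, which is the claim. ∎

Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|_{\rm op}$, the theorem also applies under the Frobenius-Lipschitz condition of [1, Appendix C.4]. It shows that the sampling term $L_{H,F}^2d/\varepsilon$ obtained there is optimal up to logarithms for $L_{H,F}\le1$.

## 3 A lower bound for large Hessian variation

The preceding construction stops at $\lambda=d^{-1/2}$, where a stronger random field would destroy convexity. For larger $\lambda$ we hide positive curvature in rare regions.

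**Theorem 3.1.** *Suppose $\lambda\ge2$ and $d\ge\ell^C$. Any algorithm that attains $\Delta\le\varepsilon$ with probability at least $2/3$ on $\mathcal V_d(\lambda,\lambda)$ needs $N\gtrsim\lambda d/\varepsilon$ queries. This holds even if each query returns derivatives of all orders.*

**The target family.** We first build one block of polylogarithmic dimension $n$. With $C_1$ large, set
$$
R=C_1\sqrt\ell,\qquad n=\lceil R^6\rceil,\qquad a=\sqrt n+R,\qquad b(x)=R\max\{1,\|x\|/a\}.
$$
For a finite set $\mathcal P\subset\mathbb S^{n-1}$, define
$$
\psi_{\mathcal P}(x)=\max\Big\{b(x),\ \max_{v\in\mathcal P}v^\top x\Big\}-R.
$$
This function is convex, nonnegative and $1$-Lipschitz, and it vanishes for $\|x\|\le R$.

Let $Z$ have a smooth radial density supported in the ball of radius $1/n$, whose first two derivatives have $L^1$ norm at most $n^C$. For example, take a product of bumps of width $n^{-2}$ and average over rotations. Put
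$$
V_{\mathcal P}(x)=\tfrac12\|x\|^2+\zeta\lambda\,\mathbb E_Z\psi_{\mathcal P}(x+Z),\qquad\zeta=n^{-C_2}.
$$
For a large absolute $C_2$, the last term has second and third derivatives of norm at most $\lambda/2$. Thus $V_{\mathcal P}\in\mathcal V_n(\lambda,\lambda)$, however many points $\mathcal P$ contains.

**What a query reveals.** Let $\operatorname{cap}(t)=\mathbb P(v_1\ge t)$ for uniform $v\in\mathbb S^{n-1}$, and define
$$
\Omega(x)=\{v:v^\top x\ge b(x)-4/n\},\qquad\mu=\operatorname{cap}\big((R-4/n)/a\big).
$$
If $v\notin\Omega(x)$, then $v^\top x'<b(x')$ whenever $\|x'-x\|\le2/n$. Hence $\mathcal P\cap\Omega(x)$ determines $V_{\mathcal P}$ near $x$. Since $(b(x)-4/n)/\|x\|\ge(R-4/n)/a$, every $\Omega(x)$ has uniform measure at most $\mu$.

We let $\mathcal P$ be a uniform Poisson process on the sphere. Its total intensity is either $\nu_0=1/(\lambda\mu)$ or $\nu_1=(1+\delta)\nu_0$, where $0<\delta\le1$. A query then sees at most $2/\lambda$ points on average. Nevertheless, the intensity can be read from the optimal Gaussian, as Appendix B shows.

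**Lemma 3.2.** *There are deterministic $s_0,s_1$ with $s_0-s_1\ge h:=\zeta\delta n^{-3}$ such that, under intensity $\nu_i$, the minimizer for $V_{\mathcal P}$ satisfies $\mathbb E\|\theta_\star-(0,s_iI)\|^2\le\varepsilon/d$.*

**Proof of Theorem 3.1.** Take the sum of $k=\lfloor d/n\rfloor$ independent blocks on disjoint coordinates, with standard Gaussians on any remaining coordinates. Block $j$ has intensity $\nu_{\omega_j}$, for independent fair bits $\omega_j$. The Hessian is block diagonal, so the sum lies in $\mathcal V_d(\lambda,\lambda)$. By (3), its optimal Gaussian is the product of the blockwise optima.

Choose $\delta$ so that $kh^2=10^4\varepsilon$. Then $\delta^2\lesssim\varepsilon/d$, and $\delta\le1$ because $d\ge\ell^C$.

Let $\bar\theta$ have blocks $(0,s_{\omega_j}I)$ and be standard on the remaining coordinates. Lemma 3.2 gives $\mathbb E\|\theta_\star-\bar\theta\|^2\le\varepsilon$. When the algorithm succeeds, (2) shows that its output satisfies
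$$
\|\hat\theta-\bar\theta\|^2\le4\varepsilon+2\|\theta_\star-\bar\theta\|^2.
$$
Estimate $\omega_j$ by rounding one diagonal entry of the output factor in block $j$ to the nearer of $s_0,s_1$. Each wrong bit contributes at least $h^2/4$ to the left side. The expected fraction of wrong bits is therefore at most $1/3+24\varepsilon/(kh^2)<0.34$.

Now fix $j$ and reveal all other blocks. Answer each query with $\mathcal P_j\cap\Omega(x)$, where $x$ is the component of the query in block $j$. Given the past, the process outside the sets already inspected is still Poisson with the same intensity. Each query thus adds at most
$$
\mu\nu_0\big((1+\delta)\log(1+\delta)-\delta\big)\le\delta^2/\lambda
$$
to the KL divergence between the transcripts for $\omega_j=1$ and $\omega_j=0$.

If $N\le\lambda/(50\delta^2)$, Pinsker's inequality bounds their total variation distance by $0.1$. Every bit is then wrong with probability at least $0.45$, a contradiction. Hence $N>\lambda/(50\delta^2)\gtrsim\lambda d/\varepsilon$. ∎

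## 4 A matching method

**Theorem 4.1.** *For all $d,\kappa,\lambda$ and $0<\varepsilon\le1$, on $\mathcal V_d(\kappa,\lambda)$,*
$$
N_{\rm vec}\lesssim d+\frac{\min\{\lambda^2d^3,\ d^2+\lambda d\}}{\varepsilon},\qquad N_{\rm Hess}\lesssim1+\frac{\lambda^2d^2}{\varepsilon}.
$$

The lemmas of this section are proved in Appendix C.

### 4.1 Removing the condition number

**Lemma 4.2.** *Given $\nabla^2V(0)$, attaining accuracy $\varepsilon$ on $\mathcal V_d(\kappa,\lambda)$ reduces, query for query, to attaining accuracy $\varepsilon/2$ on $\mathcal V_d(\kappa',C\lambda)$, where $\kappa'=C(1+\lambda\sqrt{d\ell})$.*

From now on we work with the reduced problem. Thus
$$
\kappa\le C(1+\lambda\sqrt{d\ell}),\qquad\log\kappa\le C\ell,\qquad\kappa\sqrt d\lesssim\Gamma:=d(d+\lambda).\tag{5}
$$
Since $F(\theta_\star)\ge V(0)$, the Gaussian $\mathcal N(0,I/\kappa)$ has gap at most $\frac d2(1+\log\kappa)$.

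By [1, Theorem 4.1 and Table 1], the bounds (1) hold for the expected gap from this initialization, with hidden factor $O(\ell)$. Since $\sqrt\kappa\lesssim1+\lambda^2d$, this proves the two bounds of Theorem 4.1 that are quadratic in $\lambda$.

It remains to attain $\Gamma/\varepsilon$. Preconditioning alone does not do this, because a sampling term $d\kappa/\varepsilon$ would become $\lambda d^{3/2}/\varepsilon$.

### 4.2 Natural-gradient steps with an anchored mean

We update the covariance in the coordinates of the current Gaussian, where the noise is smaller.

**Lemma 4.3.** *Let $(m,L)$ have gap $\Delta$ and $\|L\|_{\rm op}\le1$. Put $J(\xi)=L^\top\nabla^2V(m+L\xi)L$ and $\tau=\mathbb E\operatorname{tr}J$. Then*
$$
\tau\lesssim d+\sqrt d\,\Delta,\qquad\mathbb P(\|J\|_{\rm op}>\tau+\lambda t)\le e^{-t^2/2}\ \ (t\ge0),\qquad\mathbb E\|J\|^2\lesssim\Gamma(1+\Delta).
$$

Forming $J$ costs $d$ queries, so we use an unbiased sketch.

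**Lemma 4.4.** *Given $b>0$ and products with a $d\times d$ matrix $B\succeq0$, one can construct a random matrix $\widehat B=\mathrm{Sketch}(B,b)$ with*
$$
0\preceq\widehat B\preceq dB,\qquad\mathbb E\widehat B=B,\qquad\mathbb E\|\widehat B-B\|^2\le9b\operatorname{tr}B.
$$
*The expected number of products is at most $C(1+\operatorname{tr}B/b)\log(2d)$.*

For the mean, we use a large batch at an anchor point, as in [11]. Its error can be large in Euclidean norm. What matters is its effect on the sublevel sets of $F$.

**Lemma 4.5.** *Let $T\ge\Gamma$, let $\xi_1,\dots,\xi_T$ be independent standard Gaussians, and put*
$$
e_\star=\frac1T\sum_{i=1}^T\nabla V(m_\star+L_\star\xi_i),\qquad\mathcal Z=\sup_{\Delta(m,L)\le\varepsilon}|\langle e_\star,m-m_\star\rangle|.
$$
*Then $\mathbb E\mathcal Z\lesssim\sqrt{\varepsilon\Gamma/T}$.*

Let $K=\ell^{C_0}$ for a sufficiently large $C_0$. Set $\eta=\varepsilon/(K\Gamma)$ and $T=\lceil K/\eta\rceil$.

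**Algorithm 1 (one epoch).** The input is a start $(m_0,L_0)$, an anchor $(\tilde m,\tilde L)$ and a level $D$.

1. Compute $\tilde g=T^{-1}\sum_{i=1}^T\nabla V(\tilde m+\tilde L\xi_i)$ from independent samples.
2. For $t=0,\dots,T-1$, draw a fresh $\xi$, put $X=m_t+L_t\xi$, and set
$$
\begin{aligned}
g_t&=\nabla V(X)-\nabla V(\tilde m+\tilde L\xi)+\tilde g,\\
\widehat B_t&=\mathrm{Sketch}\big(L_t^\top(\nabla^2V(X)-I)L_t,\ d+\sqrt d\,D\big),\\
m_{t+1}&=m_t-\eta g_t,\\
\Sigma_{t+1}^{-1}&=(1-\eta)\Sigma_t^{-1}+\eta\big(I+L_t^{-\top}\widehat B_tL_t^{-1}\big),
\end{aligned}
$$
where $\Sigma_t=L_tL_t^\top$.
3. Return $(m_t,L_t)$ for a uniformly random $t\in\{0,\dots,T-1\}$.

The update preserves $\Sigma_t\preceq I$. We measure progress by
$$
\Psi=2\Phi+\tfrac12\|m-m_\star\|^2,\qquad\Phi=\sum_{i=1}^d(r_i-1-\log r_i),
$$
where the $r_i$ are the square roots of the eigenvalues of $\Sigma^{-1}\Sigma_\star$.

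**Lemma 4.6.** *Suppose $\Sigma_0\preceq I$, $\Psi_0\le D$, $\Delta(\tilde m,\tilde L)\le D$ and $\varepsilon\le D\le d(1+\log\kappa)$. There is an event $\mathcal E$, determined by Step 1, such that*
$$
\mathbb P(\mathcal E^c)\lesssim K^{-1/2},\qquad\frac1T\sum_{t<T}\mathbb E\big[1_{\mathcal E}(\Delta_t+\Psi_t)\big]\lesssim DK^{-1/2},\qquad\mathbb E[1_{\mathcal E}\cdot\#\text{queries}]\lesssim T.
$$
*The hidden factors do not depend on $C_0$.*

**Proof of Theorem 4.1.** Begin with start $(0,I)$, anchor $(0,\kappa^{-1/2}I)$ and $D=d(1+\log\kappa)$. The consequences of (3) give $\Psi_0\le d\log\kappa+d/2\le D$, and the anchor has gap at most $D$.

After each epoch, use its output as both start and anchor, and halve $D$. Stop when $D<\varepsilon$, which takes $O(\ell)$ epochs. By Lemma 4.6 and Markov's inequality, an epoch with valid input satisfies $\mathcal E$ and returns $\Delta+\Psi\le D/2$, except with probability $\lesssim K^{-1/2}$. For large $C_0$, all epochs do so with probability at least $0.9$.

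The expected cost on this event is $\lesssim T$. Stopping at ten times that bound loses probability at most $0.1$. Since $T\lesssim\Gamma/\varepsilon$, the theorem follows. ∎

**Interpretation.** Fix $\varepsilon$, let $\lambda=\kappa^\vartheta$ with $0<\vartheta\le1$, and let $(\log\kappa)^C\le d\le\kappa^{o(1)}$. Theorems 3.1 and 4.1 show that the complexity is $\kappa^{\vartheta+o(1)}$ for both oracles. Thus a uniform bound $\widetilde O(\operatorname{poly}(d)\sqrt\kappa)$ holds if and only if $\vartheta\le1/2$. The bounds (1) cover $\vartheta\le1/4$. The full $\kappa^{1-o(1)}$ obstruction of [1] already occurs at $\lambda=\kappa$.

## 5 Conclusion

Once the mode is known and $\lambda\le\kappa$, the cost of GVI is governed by Hessian variation. For vector queries it is first quadratic in $\lambda$, then constant, then linear. The sampling terms of [1] are optimal in the first regime.

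Two points remain open. For full Hessian queries with $d^{-1/2}<\lambda<d$, our lower bound $d(1+\lambda)/\varepsilon$ does not match our upper bound $d^2\min\{\lambda^2,1\}/\varepsilon$. Also, the logarithmic factors in Sections 3 and 4 are large, and we have not tried to reduce them.

## A Proofs for Section 2

**Proof of Lemma 2.2.** *Regularity.* Let $\|M\|_{\rm inj}$ be the supremum of $|(u_1\otimes\cdots\otimes u_p)^\top M(v_1\otimes\cdots\otimes v_p)|$ over unit vectors. For $G$, each such form is Gaussian with variance at most $2$. A $1/(4p)$-net in each of the $2p$ arguments captures half the supremum and has at most $(12p)^{2pd}$ points in total. Thus $\|G\|_{\rm inj}\le Cp\sqrt d$ with probability at least $0.99$. On this event,
$$
\|M\|_{\rm inj}\le\eta+C\sigma p\sqrt d\le Cc_1\lambda\sqrt d/p^3.
$$

Write $V_M(x)=\|x\|^2+d\,f(x/\sqrt d)$, where
$$
f(y)=\chi(\|y\|)\,\|y\|^{2-2p}\,(y^{\otimes p})^\top My^{\otimes p}.
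$$
For $j\le3$, the $j$th derivatives of the last two factors are bounded by $Cp^j\|y\|^{2-2p-j}$ and $(2p)^j\|M\|_{\rm inj}\|y\|^{2p-j}$, respectively. The product rule gives $\|D^jf\|_{\rm op}\le Cp^j\|M\|_{\rm inj}$. For small $c_1$, it follows that $\|\nabla^2V_M-2I\|_{\rm op}\le\lambda\sqrt d\le1$ and $\|D^3V_M\|_{\rm op}\le\lambda$. Also, $V_M=\|x\|^2$ near the origin.

*The optimum.* The parameter $\theta_A$ is optimal for the potential $x^\top(I+A)x$. The remainder is
$$
V_M(x)-x^\top(I+A)x=(\chi-1)\,x^\top Ax+\phi(x),\qquad\phi(x)=\sigma\chi\,\|x\|^2z(x)^\top Gz(x),
$$
with $\chi$ evaluated at $\|x\|/\sqrt d$. Hence $\nabla F(\theta_A)$ is the $q_A$-expectation of the remainder times the score $s(x)=\nabla_\theta\log q_\theta(x)|_{\theta_A}$. The score satisfies $\|s(x)\|\le C(d+\|x\|^2)$.

Since $\|A\|_{\rm op}\le1/4$, we have $\chi=1$ outside an event of $q_A$-probability $Ce^{-cd}$. The first term therefore contributes at most $C\eta d^2e^{-cd}\le\sqrt\varepsilon/2$.

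For the second term, let $X,X'$ be independent samples from $q_A$, with directions $u,u'$. Use $\operatorname{Cov}(z^\top Gz,z'^\top Gz')=2\langle z,z'\rangle^2$, and $\|X\|\ge\sqrt d/4$ on the support of $\chi$. This gives
$$
\mathbb E_G\|\mathbb E_{q_A}[\phi s]\|^2\le Cd^4\,\mathbb E\Big(\frac{4\langle X,u'\rangle}{\sqrt d}\Big)^{2p}\le Cd^4\Big(\frac{32p}{d}\Big)^p\le Cd^{4-p/2}\le\frac{C\varepsilon}{d}.
$$
By Markov's inequality, this term has norm at most $\sqrt\varepsilon/2$ with probability at least $0.99$. Now apply (2). ∎

## B Proofs for Section 3

**Proof of Lemma 3.2.** The first coordinate of a uniform unit vector has density comparable to $\sqrt n(1-s^2)^{(n-3)/2}$. Hence $\operatorname{cap}(t/\sqrt n)$ is comparable to $t^{-1}e^{-t^2/2}$ for $1\le t\le n^{1/4}$. Since $\sqrt n\ge R^3$, both $\sqrt n(R-4/n)/a$ and $\sqrt n(R+1/R)/(\sqrt n-2)$ equal $R+O(1/R)$. Therefore
$$
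\mu\le Ce^{-R^2/2},\qquad\operatorname{cap}\Big(\frac{R+1/R}{\sqrt n-2}\Big)\ge c\mu.\tag{6}
$$

*The averaged problems.* Under intensity $\nu_i$, the mean of $\psi_{\mathcal P}(x)$ is
$$
\bar\psi_i(x)=b(x)-R+\int_{b(x)}^\infty\big(1-e^{-\nu_i\operatorname{cap}(t/\|x\|)}\big)\,dt\le(\|x\|-a)_++2\|x\|/\lambda.
$$
Put $w_i(x)=\zeta\lambda\,\mathbb E_Z\bar\psi_i(x+Z)$. Concentration of $\|\xi\|$ gives, for $0<s\le1$,
$$
\|w_i(s\xi)\|_{L^2}\le C\lambda e^{-(R-1)^2/4}+4\zeta\sqrt n\le0.01.\tag{7}
$$

The potential $\frac12\|x\|^2+w_i$ is radial and $1$-strongly convex. By uniqueness and (3), its optimal Gaussian is $\mathcal N(0,s_i^2I)$ with $s_i\le1$. Comparing its objective with that of $\mathcal N(0,I)$, and using $w_i\ge0$, gives
$$
\mathrm{KL}\big(\mathcal N(0,s_i^2I)\,\|\,\mathcal N(0,I)\big)\le\mathbb Ew_i(\xi)\le0.01.
$$
Thus $s_i\ge1/2$. By Pinsker's inequality, $\mathbb P(\|s_0\xi\|\ge\sqrt n-1)\ge0.4$.

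*Separation.* The number $s_i$ minimizes the convex function
$$
f_i(s)=ns^2/2-n\log s+\mathbb Ew_i(s\xi).
$$
Differentiating the Gaussian density twice and using (7) gives $f_1''\le Cn^2$ on $[1/2,1]$.

The radial function $\varphi=\bar\psi_1-\bar\psi_0$ vanishes for $\|x\|\le R$, and
$$
\varphi(x)=\|x\|\int_{b(x)/\|x\|}^\infty e^{-\nu_0\operatorname{cap}(t)}\big(1-e^{-\delta\nu_0\operatorname{cap}(t)}\big)\,dt.
$$
The lower limit is nonincreasing in $\|x\|$, so the radial derivative of $\varphi$ is at least $\varphi(x)/\|x\|$. For $Y=s_0\xi+Z$, the bound $\|Z\|\le1/n$ then gives $\langle\nabla\varphi(Y),\xi\rangle\ge\varphi(Y)/2$ almost surely.

If $\|x\|\ge\sqrt n-2$, restrict the integral to its initial interval of length $1/(R\|x\|)$. By (6), the integrand there is at least $c\delta/\lambda$, so $\varphi(x)\ge c\delta/(\lambda R)$. Consequently,
$$
f_1'(s_0)=f_1'(s_0)-f_0'(s_0)=\zeta\lambda\,\mathbb E\langle\nabla\varphi(Y),\xi\rangle\ge c\zeta\delta/R.
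$$
Together with the bound on $f_1''$, this yields $s_0-s_1\ge c\zeta\delta/(Rn^2)\ge\zeta\delta n^{-3}$.

*Concentration.* The random vector $H(\mathcal P)=\nabla F_{V_{\mathcal P}}(0,s_iI)$ has mean zero. Adding a point $v$ changes $\nabla V_{\mathcal P}(s_i\xi)$ by at most $2\zeta\lambda$, and only if $v\in\Omega(s_i\xi)$. Given $\|\xi\|$, this event has probability at most $\mu$. Hence
$$
\|H(\mathcal P\cup\{v\})-H(\mathcal P)\|\le2\zeta\lambda\mu\,\mathbb E(1+\|\xi\|)\le4\zeta\lambda\mu\sqrt n.
$$
The Poisson Poincaré inequality [14, Chapter 18] bounds the variance of a functional by its expected squared add-one increment, integrated against the intensity. Thus
$$
\mathbb E\|H\|^2\le16\nu_i\zeta^2\lambda^2\mu^2n\le\lambda\mu\le\varepsilon/d,
$$
where the last step uses (6) and the choice of $R$. Apply (2). ∎

## C Proofs for Section 4

### C.1 The reduction

**Proof of Lemma 4.2.** Put $H_0=\nabla^2V(0)$, $Q(x)=V(0)+\frac12x^\top H_0x$ and $r=C\sqrt{d\ell}$. Let $\chi$ be a smooth cutoff equal to one on $[0,2]$ and zero on $[3,\infty)$. Define $\omega(t)=\int_0^ts\varphi(s)\,ds$, where $\varphi$ is smooth and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. Then $\omega(\|x\|)$ is convex and has Hessian $I$ for $\|x\|\ge2$. Set
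$$
\widetilde V=Q+\chi(\|x\|/r)(V-Q)+C_3\lambda r^3\omega(\|x\|/r).
$$

Taylor's theorem gives $\|D^j(V-Q)(x)\|_{\rm op}\le\lambda\|x\|^{3-j}$ for $j\le3$. The middle term therefore has Hessian of norm at most $C\lambda r$ and third derivative of norm at most $C\lambda$. For large $C_3$, we get $\nabla^2\widetilde V\succeq H_0$ on $\|x\|\ge2r$. On $\|x\|\le2r$ we have $\nabla^2\widetilde V\succeq\nabla^2V$. Hence, with $\rho=1+C\lambda r$,
$$
\nabla^2\widetilde V\succeq I,\qquad\|\nabla^2\widetilde V-H_0\|_{\rm op}\le\rho-1,\qquad\|D^3\widetilde V\|_{\rm op}\le C\lambda.
$$
In particular, $H_0\preceq\rho\nabla^2\widetilde V$. For $P=\frac12(I+H_0/\rho)$, this gives $P\preceq\nabla^2\widetilde V\preceq2\rho P$. Since $P\succeq I/2$, the potential $\widetilde V(P^{-1/2}\cdot)$ belongs to $\mathcal V_d(2\rho,C\lambda)$. Each query to it needs one query to $V$, and linear changes of variables preserve gaps.

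It remains to compare the two objectives. We have $\widetilde V=V$ for $\|x\|\le r$, and $|\widetilde V-V|\le C\lambda\|x\|^3$ everywhere. By (2) and (3), any Gaussian with gap at most $1$ for either potential has $\mathbb E\|X\|^2\le6d$. For such Gaussians the objectives differ by at most $C\lambda d^{3/2}e^{-cr^2/d}\le\varepsilon/4$. Gap $\varepsilon/2$ for $\widetilde V$ thus implies gap $\varepsilon$ for $V$. ∎

### C.2 The covariance estimator

**Proof of Lemma 4.3.** The function $\phi(s)=\mathbb EV(m+sL\xi)$ is convex, and Stein's identity gives $\phi'(s)=s\,\mathbb E\operatorname{tr}J(s\xi)$. Take $s=1-\delta$ with $\delta=1/(\ell\sqrt d)\le1/2$. Since $F(m,sL)\ge F(\theta_\star)$,
$$
\delta\phi'(s)\le\phi(1)-\phi(s)\le\Delta-d\log s\le\Delta+2d\delta.
$$
Hence $\mathbb E\operatorname{tr}J(s\xi)\le4d+2\ell\sqrt d\,\Delta$.

The density of $\xi$ relative to that of $s\xi$ is $s^d\exp((s^{-2}-1)\|x\|^2/2)$. This is bounded by a constant on $\|x\|^2\le d+C\ell\sqrt d$. The complement has probability at most $1/\kappa$, and $\operatorname{tr}J\le d\kappa$. The bound on $\tau$ follows.

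The function $\|J(\xi)\|_{\rm op}$ is $\lambda$-Lipschitz, and its mean is at most $\tau$ because $J\succeq0$. Gaussian concentration gives the tail bound.

Finally, $\|J\|^2\le\|J\|_{\rm op}\operatorname{tr}J$ and $J\preceq\kappa I$ give
$$
\mathbb E\|J\|^2\le\min\{(\tau+C\lambda\sqrt\ell)\tau+1,\ \kappa\tau\}.
$$
If $\Delta\le\sqrt d$, the first expression is $\lesssim\Gamma$. Otherwise the second is $\lesssim\kappa\sqrt d\,\Delta\lesssim\Gamma\Delta$, by (5). ∎

**Proof of Lemma 4.4.** Let $B_0=B$. For independent standard Gaussians $g_j$, define
$$
D_j=\frac{B_{j-1}g_jg_j^\top B_{j-1}}{g_j^\top B_{j-1}g_j},\qquad B_j=B_{j-1}-D_j,
$$
with $D_j=0$ if $B_{j-1}=0$. Each step needs one product with $B$, preserves positive semidefiniteness, and lowers a positive rank by one. Hence $B_d=0$.

For nonzero $S\succeq0$, Cauchy–Schwarz gives
$$
\mathbb E\frac{g^\top S^2g}{g^\top Sg}\ge\frac{(\operatorname{tr}S^2)^2}{\mathbb E[(g^\top S^2g)(g^\top Sg)]}\ge\frac{\|S\|^2}{3\operatorname{tr}S}.
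$$
For $S=B_{j-1}$, the left side is the conditional mean of $\operatorname{tr}D_j$. Since $\operatorname{tr}B_{j-1}\le\operatorname{tr}B$ and $\sum_j\operatorname{tr}D_j=\operatorname{tr}B$, we obtain $\sum_{j\ge0}\mathbb E\|B_j\|^2\le3(\operatorname{tr}B)^2$.

Draw $k\in\{1,\dots,d\}$ independently with $\mathbb P(k\ge j)=1/j$, and put $Y=\sum_{j\le k}jD_j$. Then $0\preceq Y\preceq dB$, $\mathbb EY=B$ and $\mathbb Ek\le1+\log d$. Moreover,
$$
\mathbb E\|Y\|^2=\mathbb E\sum_{i,j}\min\{i,j\}\langle D_i,D_j\rangle=\sum_{j\ge0}\mathbb E\|B_j\|^2\le3(\operatorname{tr}B)^2.
$$

Let $\hat t$ be the average of $g^\top Bg$ over three further Gaussian vectors. If $\hat t=0$, return zero. For $B\ne0$, the ratio $\hat t/\operatorname{tr}B$ is a convex combination of $\chi_3^2/3$ variables. Thus $\mathbb E\hat t=\operatorname{tr}B$, and Jensen's inequality gives $\mathbb E[1/\hat t]\le3/\operatorname{tr}B$. The average of $\lceil\hat t/b\rceil$ independent copies of $Y$ has all the stated properties. ∎

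### C.3 The anchor error

Besides the Gaussian Poincaré inequality, we use four standard results.

- **Matrix Gaussian series [15].** For symmetric $d\times d$ matrices with $\sum_iS_i^2\preceq I$, we have $\mathbb P(\|\sum_i\xi_iS_i\|_{\rm op}>t)\le2de^{-t^2/2}$.
- **Positive matrix sums [16].** For independent random vectors $y_i\in\mathbb R^d$,
$$
\mathbb E\Big\|\sum_iy_iy_i^\top\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb Ey_iy_i^\top\Big\|_{\rm op}+C\log(2d)\,\mathbb E\max_i\|y_i\|^2.
$$
- **Hypercontractivity [17].** For $f_\sigma(g):=\mathbb E_\xi f(\sigma g+\sqrt{1-\sigma^2}\,\xi)$, we have $\|f_\sigma\|_{L^2}\le\|f\|_{L^{1+\sigma^2}}$ under the standard Gaussian measure.
- **Pisier's inequality [18].** For vector-valued $f$, an independent copy $\xi'$ of $\xi$, and $p\ge1$, we have $\|f-\mathbb Ef\|_{L^p}\le\frac\pi2\|Df(\xi)\xi'\|_{L^p}$.

**Proof of Lemma 4.5.** Set $W(x)=V(m_\star+L_\star x)$, $y=\nabla W$ and $J=\nabla^2W$. Then $\mathbb Ey(\xi)=0$, $\mathbb EJ(\xi)=I$ and $0\preceq J\preceq\kappa I$.

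*Step 1: the smoothed Hessian is nearly constant.* Let $a_k$ be the squared $L^2$ norm of the degree-$k$ Hermite component of $J$. Then
$$
\beta^2:=\mathbb E\|J_\sigma-I\|^2=\sum_{k\ge1}\sigma^{2k}a_k.
$$

We first show $a_1\le Cd\ell$. Put $T_i=\mathbb E[\xi_iJ]$, so that $a_1=\sum_i\|T_i\|^2$. Assume $s:=a_1/d>0$, and set $Q=sI+\sum_iT_i^2$, which has trace $2a_1$. The matrices $S_i=\sqrt s\,Q^{-1/2}T_iQ^{-1/2}$ satisfy $\sum_iS_i^2\preceq I$. Since $J\succeq0$,
$$
a_1=\mathbb E\Big\langle J,\sum_i\xi_iT_i\Big\rangle\le s^{-1/2}\,\mathbb E\Big[\Big\|\sum_i\xi_iS_i\Big\|_{\rm op}\operatorname{tr}(JQ)\Big]\le C\sqrt{\ell/s}\,\operatorname{tr}Q.
$$
The last step truncates the operator norm at $C\sqrt\ell$ and uses $\operatorname{tr}(JQ)\le\kappa\operatorname{tr}Q$ on the tail. Thus $s\le C\ell$.

For the higher degrees, take $\sigma_0^2=1/\ell$. Hypercontractivity gives
$$
\mathbb E\|J_{\sigma_0}\|^2\le\mathbb E(\operatorname{tr}J_{\sigma_0})^2\le\|\operatorname{tr}J\|_{L^{1+1/\ell}}^2\le d^2\kappa^{2/\ell}\le Cd^2.
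$$
For $\sigma\le\sigma_0$, the terms with $k\ge2$ sum to at most $(\sigma/\sigma_0)^4Cd^2$. Hence $\beta^2\le C\sigma^2d\ell+C(\sigma^2d\ell)^2$. Fix $\sigma^2=c\varepsilon/(d\ell)$, with $c$ small enough that $\beta\le\sqrt\varepsilon/6$.

*Step 2: near-optimal means form a set of small Gaussian width.* In the coordinates of $W$, write a Gaussian as $\mathcal N(u,(I+U)^2)$ with symmetric $U\succ-I$. Its gap is
$$
\Delta(u,U)=\mathbb EW(u+(I+U)\xi)-\mathbb EW(\xi)-\log\det(I+U).
$$
Convexity of $W$ gives $\Delta(u,U)\ge\operatorname{tr}U-\log\det(I+U)\ge0$. So $\Delta(u,U)\le\varepsilon\le1$ implies
$$
\|U\|\le C\sqrt\varepsilon,\qquad\mathbb EW(u+(I+U)\xi)-\mathbb EW(\xi)\le\varepsilon+\operatorname{tr}U.\tag{8}
$$

Let $\mathcal K$ be the compact set of means $u$ of these Gaussians, and let $w=\mathbb E\sup_{u\in\mathcal K}\langle g,u\rangle$ for a standard Gaussian $g$. Since $0\in\mathcal K$, every $u\in\mathcal K$ has $\|u\|\le\sqrt{2\pi}\,w$. Choose a measurable maximizer $u=u(g)$, with an associated $U=U(g)$.

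Put $\gamma=\sqrt{1-\sigma^2}$ and $\xi'=\gamma\xi+\sigma g$, where $\xi$ is independent of $g$. The vector $\xi'$ is standard Gaussian. Bound $W(u+(I+U)\xi)$ from below by its tangent plane at $\xi'$, and average over $\xi$ and $g$. By (8) and Stein's identity,
$$
\begin{aligned}
\varepsilon+\mathbb E\operatorname{tr}U&\ge\mathbb E\langle y(\xi'),\,u+(I+U)\xi-\xi'\rangle\\
&=\mathbb E\langle y_\sigma(g),u\rangle+\gamma\,\mathbb E\langle J_\sigma(g),U\rangle-(1-\gamma)d.
\end{aligned}
$$
The map $y_\sigma(g)-\sigma g$ has mean zero and Jacobian $\sigma(J_\sigma-I)$. By the Poincaré inequality, its $L^2$ norm is at most $\sigma\beta$. Rearranging, with $1-\gamma\le\sigma^2$ and $|\operatorname{tr}U|\le C\sqrt d$, gives
$$
\sigma w\le\varepsilon+C\sigma^2d+C\beta\sqrt\varepsilon+\sqrt{2\pi}\,\beta\sigma w.
$$
Since $\sqrt{2\pi}\,\beta\le1/2$, we conclude that $w\le C\varepsilon/\sigma\le C\sqrt{\varepsilon d\ell}$.

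*Step 3: the empirical average.* Write $y_i=y(\xi_i)$ and $\widehat S=T^{-1}\sum_iy_iy_i^\top$. Then $\mathcal Z=\sup_{u\in\mathcal K}|\langle T^{-1}\sum_iy_i,u\rangle|$. Symmetrize with independent standard Gaussian multipliers. Given the $y_i$, the resulting average is Gaussian with covariance $\widehat S/T\preceq\|\widehat S\|_{\rm op}I/T$. Jensen's inequality therefore gives
$$
\mathbb E\mathcal Z\le Cw\,\big(\mathbb E\|\widehat S\|_{\rm op}/T\big)^{1/2}.
$$

Apply the tail bound of Lemma 4.3 at $\theta_\star$, where $\tau=d$. The Poincaré and Pisier inequalities yield
$$
\|\mathbb Eyy^\top\|_{\rm op}\le\big\|\mathbb E[\|J\|_{\rm op}J]\big\|_{\rm op}\lesssim d+\lambda,\qquad\|y\|_{L^{2\ell}}\lesssim(d+\lambda)\sqrt d.
$$
As $T\ge\Gamma$ and $\Gamma^{1/\ell}\le C$,
$$
T^{-1}\mathbb E\max_i\|y_i\|^2\le T^{1/\ell-1}\|y\|_{L^{2\ell}}^2\lesssim d+\lambda.
$$
The bound for positive matrix sums gives $\mathbb E\|\widehat S\|_{\rm op}\lesssim d+\lambda$. Combining this with Step 2 proves the lemma. ∎

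### C.4 One epoch

**Proof of Lemma 4.6.** Write $\mathbb E_t$ for expectation given Step 1 and the first $t$ updates. The precisions stay bounded and $\nabla V$ is Lipschitz, so all expectations below are finite.

*Descent.* Put
$$
S=(L_t^{-1}\Sigma_\star L_t^{-\top})^{1/2},\qquad G=L_t^\top L_t+\widehat B_t-I\succeq-I.
$$
Then $\Phi_t=\operatorname{tr}(S-I)-\log\det S$ and $\Sigma_{t+1}^{-1}=L_t^{-\top}(I+\eta G)L_t^{-1}$. The next values $r_i$ are thus the eigenvalues of $S_+=(S^2+\eta SGS)^{1/2}$. Concavity of $\operatorname{tr}(\cdot)^{1/2}$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, give
$$
\operatorname{tr}S_+\le\operatorname{tr}S+\tfrac\eta2\langle G,S\rangle,\qquad\log\det S_+\ge\log\det S+\tfrac\eta2\operatorname{tr}G-\tfrac{\eta^2}2\|G\|^2.
$$
Adding the mean update yields
$$
\Psi_{t+1}\le\Psi_t+\eta\langle G,S-I\rangle+\eta\langle g_t,m_\star-m_t\rangle+\eta^2(\|G\|^2+\|g_t\|^2).
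$$

Let $J$ be as in Lemma 4.3 at $(m_t,L_t)$, and let $\bar g=\mathbb E_\xi\nabla V(m_t+L_t\xi)$. Then $\mathbb E_tG=\mathbb E_\xi J-I$ and $\mathbb E_tg_t=\bar g+e$, where $e=\tilde g-\mathbb E_\xi\nabla V(\tilde m+\tilde L\xi)$.

The vector $m_\star+L_tS\xi$ has law $q_\star$. Apply strong convexity of $V$ between this point and $m_t+L_t\xi$, and then Stein's identity. Including the entropy difference $-\log\det S=\Phi_t-\operatorname{tr}(S-I)$ gives
$$
-\Delta_t\ge\langle\bar g,m_\star-m_t\rangle+\langle\mathbb E_\xi J-I,S-I\rangle+\Phi_t+\tfrac12\|m_t-m_\star\|^2.
$$
Therefore
$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta\big(\Delta_t+\tfrac12\Psi_t\big)+\eta|\langle e,m_t-m_\star\rangle|+\eta^2\,\mathbb E_t(\|G\|^2+\|g_t\|^2).\tag{9}
$$

*Bias.* In Cholesky coordinates, $\Delta$ is the sum of the Bregman divergences at $\theta_\star$ of the expected potential and of $-\log\det$. Both are nonnegative, so $\kappa$-smoothness of $V$ gives
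$$
\mathbb E\|\nabla V(m+L\xi)-\nabla V(m_\star+L_\star\xi)\|^2\le2\kappa\,\Delta(m,L).\tag{10}
$$
Define $e_\star$ and $\mathcal Z$ as in Lemma 4.5, using the samples of Step 1. By (10), $\mathbb E\|e-e_\star\|^2\le2\kappa D/T\lesssim D/K$.

Let $\mathcal E=\{\mathcal Z\le\varepsilon K^{-1/2}\}$. Lemma 4.5 gives $\mathbb E\mathcal Z\lesssim\varepsilon/K$, so $\mathbb P(\mathcal E^c)\lesssim K^{-1/2}$. Convexity of $F$ along the segment to $\theta_\star$ gives $|\langle e_\star,m_t-m_\star\rangle|\le\mathcal Z(1+\Delta_t/\varepsilon)$. Using (2), on $\mathcal E$ and for $K\ge64$,
$$
|\langle e,m_t-m_\star\rangle|\le\varepsilon K^{-1/2}+\tfrac14\Delta_t+4\|e-e_\star\|^2.
$$

*Noise.* Put $b=d+\sqrt d\,D$. Since $D\lesssim d$, Lemmas 4.3 and 4.4 give
$$
\mathbb E_t\|G\|^2\le2\mathbb E_\xi\|J\|^2+2d+9b\tau_t\lesssim\Gamma(1+D+\Delta_t).
$$
By (10), $\mathbb E_t\|g_t\|^2\le8\kappa(\Delta_t+D)+2\|\tilde g\|^2$. The Poincaré inequality and (3) give $\mathbb E_{q_\star}\|\nabla V\|^2\le\kappa d$. Hence $\mathbb E\|\tilde g\|^2\le4\kappa D+2\kappa d/T\le6\kappa D$. With $\eta=\varepsilon/(K\Gamma)$ and $\varepsilon\le\min\{1,D\}$, we obtain
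$$
\eta\,\mathbb E\big[1_{\mathcal E}(\|G\|^2+\|g_t\|^2)\big]\lesssim\big(D+\mathbb E[1_{\mathcal E}\Delta_t]\big)/K.
$$

*Summation.* Multiply (9) by $1_{\mathcal E}$, take expectations and sum over $t<T$. For large $C_0$, the bias and noise use up at most half of the term $\Delta_t$. Thus
$$
\frac1T\sum_{t<T}\mathbb E\big[1_{\mathcal E}(\Delta_t+\Psi_t)\big]\lesssim\frac{\Psi_0}{\eta T}+DK^{-1/2}\lesssim DK^{-1/2}.
$$

Finally, Step 1 costs $T$ queries. By Lemmas 4.3 and 4.4, update $t$ has conditional expected cost $\lesssim1+\tau_t/b\lesssim1+\Delta_t/D$. The last display then gives the bound on the total cost. ∎
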